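\documentclass{llncs}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Dyn}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nx}[1]{\langle #1\rangle}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Disc}{\mathit{Disc}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Copy}{\mathit{Copy}}

\title{Finite Abstraction of Knowledge\\
under Rational Observation with Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
An Orwellian observer may re-interpret an unbounded part of the past,
as happens when data is declassified. Adaptive attacks and supervision
lead to fixed points in which the knowledge of such an observer is
nested without bound. We prove that this nesting collapses for every
total rational function with perfect recall, with no synchrony
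assumption: finitely many regular languages generate a finite algebra
under Boolean operations, right quotients and the knowledge operator.
The same holds for finitely many such observers, if they are linearly
ordered by distinguishing power. Consequently, once a regular system
and regular secrets are given, these observers can be replaced by
dynamic ones without changing the meaning of any formula of the
future-time epistemic $\mu$-calculus, and model checking is decidable.
Perfect recall is necessary for this replacement, and is itself
decidable. We derive synthesis algorithms for attacks of bounded
duration and for non-blocking supervisors, when the agent observes the
actions he controls. Model checking becomes undecidable if perfect
recall or the linear order is dropped, or if past operators are added.

\keywords{Information flow, Opacity, Orwellian observation,
Declassification, Rational transducers, Epistemic $\mu$-calculus.}
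\end{abstract}

\section{Introduction}

\paragraph{Motivations.}
A secret of a partially observed system is opaque if no observation
proves that it holds. Observers are usually sorted into three
kinds~\cite{BKMR08}. A static observer always sees an action in the same
way, a dynamic one sees it in a way that depends on the past, and an
Orwellian one may revise his view of it later. B\'erard and
Mullins~\cite{BM14} model Orwellian observers by rational functions,
which covers intransitive non-interference and selective
declassification. On regular languages, they decide every inclusion
between terms built by finitely many applications of observers, unions
and intersections.

An agent who acts on what he has seen, in order to provoke a leak or to
prevent one, raises questions of another form. He has to know that,
after his next action, he will know that, after the following one, and
so on. Such conditions are fixed points. For a dynamic observer, one
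subset construction handles all the levels~\cite{Reif84}, because the
set of possible states can be updated from each new observed letter.
This fails for an Orwellian observer: a single downgrading action may
split an observation class into infinitely many. Each level is still a
regular language, but it calls for a new determinization, and it is not
clear that the process ever ends. Control under Orwellian observation
was proposed as a research direction in~\cite{MY14}. The closest
positive result known to us concerns the synchronous full-information
protocols of~\cite{BDS23}.

\paragraph{Contributions.}
We show that the process ends for every total rational function with
\emph{perfect recall}, that is, whose current observation determines
the earlier ones. The observer may erase actions, need not know how
many have occurred, and may receive unboundedly much information at
once. The result extends to finite chains of such observers, each one
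seeing at least as much as the next (Theorem~\ref{thm:finite}).

This locates the boundary between Orwellian and dynamic observation.
Perfect recall holds if and only if, for each choice of a regular
system and of regular secrets, some dynamic observer gives the same
meaning to all formulas of the future-time epistemic $\mu$-calculus.
Moreover, this condition is decidable (Theorem~\ref{thm:dynamic}). We
obtain a model checking procedure and, for an agent who observes the
actions he controls, synthesis procedures for attacks of bounded
duration and for non-blocking supervisors. All this applies to
arbitrary selective declassification policies. Finally, we show that
model checking is not elementary, and that it is undecidable without
perfect recall, for two incomparable observers, or with past operators.

\paragraph{Outline.}
Section~\ref{sec:defs} gives the definitions and the two main
statements. Section~\ref{sec:clock} shows that an observer with perfect
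recall has a regular clock, and compares his successive views of the
same events. The main theorems are proved in Section~\ref{sec:finite}
and applied to attacks and supervision in Section~\ref{sec:appl}.
Section~\ref{sec:limits} contains the negative results. Related work
is reviewed in Section~\ref{sec:relw}, before the conclusion in
Section~\ref{sec:conc}.

\section{Knowledge under rational observation}\label{sec:defs}

\subsection{Automata and transducers}

We follow the notation of~\cite{BM14}. Alphabets are finite, $u\le w$
means that $u$ is a prefix of $w$, and $\pi_E$ is the projection on a
subalphabet $E$.

We use the following classical facts~\cite{Berstel79}, all of which are
effective. Rational relations are closed under union, inverse and
composition, and map regular languages to regular languages. They are
the sets $\{(g(y),g'(y)) \mid y\in Y\}$ with $Y$ regular and $g,g'$
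morphisms. It is decidable whether a rational relation is a function.
Finally, a total rational function $\Obs: A^*\to B^*$ with
$\Obs(\eps)=\eps$ is realized by a \emph{bimachine}: there are a
morphism $\eta$ from $A^*$ onto a finite monoid $M$ and a map
$\omega: M\times A\times M\to B^*$ such that
\[
\Obs(a_1\cdots a_n)=\prod_{p=1}^{n}
\omega\big(\eta(a_1\cdots a_{p-1}),\,a_p,\,\eta(a_{p+1}\cdots a_n)\big).
\]
The output of the letters of $x$ in a word $xt$ depends only on $x$ and
on $s=\eta(t)$. We denote it by $\Obs^s(x)$. Thus
\begin{equation}\label{eq:split}
\Obs(xt)=\Obs^{\eta(t)}(x)\,g,
\quad\mbox{where $g$ depends only on $\eta(x)$ and $t$.}
\end{equation}
Two elementary facts will also be needed.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If a finite automaton has integer weights on its transitions and
all accepting paths have total weight $0$, then the weights of the
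prefixes of accepting paths are bounded.
\item If a word equation $xy^nz=x'y'^nz'$ holds for two values of
$n\in\mathbb{N}$, then it holds for all $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Two such prefixes that end in the same state have a common accepting
continuation, hence the same weight.

2. The two sides have the same length for all $n$, and $|y|=|y'|$.
Assume $y\ne\eps$, the other case being trivial. Read as numbers in a
base $b>|B|$, where $B$ is the alphabet, both sides are affine
functions of $b^{n|y|}$. They agree at two points, hence
everywhere.\qed
\end{proof}

\subsection{Observers with perfect recall}

In this paper, an \emph{observer} is a total rational function
$\Obs: A^*\to B^*$. These are the rational Orwellian observers
of~\cite{BM14}. We write $u\sim v$ when $\Obs(u)=\Obs(v)$. Only this
equivalence matters, so we assume $\Obs(\eps)=\eps$, exchanging the two
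values $\Obs(\eps)$ and $\eps$ if necessary. An observer is
\emph{dynamic} if it is realized by a complete deterministic automaton
in which each transition outputs one letter or $\eps$.

\begin{definition}[Perfect recall, chain]
An observer has \emph{perfect recall} if, whenever $u\le w$ and
$w\sim w'$, there is $u'\le w'$ such that $u'\sim u$. Observers
$\Obs_1,\ldots,\Obs_m$ form a \emph{chain} if their equivalences
satisfy ${\sim_1}\subseteq\cdots\subseteq{\sim_m}$.
\end{definition}

By Lemma~\ref{lem:date} below, this is the usual asynchronous notion of
perfect recall~\cite{FHMV95}. Dynamic observers have it, since their
output grows by at most one letter at a time. In general, $\Obs(u)$
need not be a prefix of $\Obs(ua)$.

\begin{example}[Selective declassification]\label{ex:sd}
Let $A$ be partitioned into visible, confidential and downgrading
actions $V$, $C$ and $D$, with a set $C(d)\subseteq C$ for each
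$d\in D$~\cite{BD12}. The observer $\Obs_{SD}$ of~\cite{BM14} erases an
occurrence of $c\in C$ unless some $d$ with $c\in C(d)$ occurs later,
and keeps all other letters. Let $u\le w$ contain $k$ letters of
$V\cup D$, and let $z$ be the shortest prefix of $\Obs_{SD}(w)$ with
$k$ such letters. Then $z$ is obtained from $u$ by deleting some of the
letters that $\Obs_{SD}$ erases in $u$. Hence
$\Obs_{SD}(u)=\Obs_{SD}(z)$ depends only on $k$ and $\Obs_{SD}(w)$, and
$\Obs_{SD}$ has perfect recall.
\end{example}

\begin{example}[Aggregated release]\label{ex:sum}
On $\{c,v\}$, let $\Obs(w)=\pi_{\{v\}}(w)$ if $|w|_v\le 1$, and
$\Obs(c^kvc^lvw)=c^{k+l}vv\,\Obs(w)$. Every second $v$ publishes the
number of actions $c$ performed since the last publication. This
observer has perfect recall. No dynamic observer has the same
equivalence, because infinitely many observations can immediately
follow the observation $v$.
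\end{example}

\subsection{Knowledge properties}

Given observers $\Obs_1,\ldots,\Obs_m$, a letter $a$ and
$X\subseteq A^*$, we put
\[
\nx{a}X=\{u \mid ua\in X\},\qquad
\Diamond_iX=\Obs_i^{-1}(\Obs_i(X)),\qquad
\Box_iX=\neg\Diamond_i\neg X .
\]
Let $\R$ be a finite set of regular languages, typically a system and
its secrets. The formulas of the \emph{future-time epistemic
$\mu$-calculus} over $\R$ are given by
\[
\psi ::= R \mid X \mid \neg\psi \mid \psi\vee\psi \mid \nx{a}\psi
\mid \Diamond_i\psi \mid \mu X.\psi
\]
where $R\in\R$, and $X$ occurs under an even number of negations in
$\mu X.\psi$. Formulas denote subsets of $A^*$, with $\mu$ for least
fixed points and its dual $\nu$ for greatest ones. For instance, the
traces of a system $L$ that disclose a secret $\varphi$ form the
language $\Disc=L\wedge\Box(\neg L\vee\varphi)$, and $\varphi$ is
opaque in $L$ when this language is empty. Our main results are the
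following.

\begin{theorem}[Finite abstraction]\label{thm:finite}
Let $\Obs_1,\ldots,\Obs_m$ be a chain of observers with perfect recall,
and let $\R$ be a finite set of regular languages. The least Boolean
algebra of languages that contains $\R$ and is closed under all
operators $\nx{a}$ and $\Diamond_i$ is finite. Its elements are regular
and can be computed.
\end{theorem}

\begin{theorem}[Reduction to dynamic observers]\label{thm:dynamic}
For observers $\Obs_1,\ldots,\Obs_m$, the following conditions are
equivalent, and decidable.
\begin{enumerate}
\item The observers have perfect recall and form a chain.
\item For every finite set $\R$ of regular languages, there is a chain
of dynamic observers $\Dyn_1,\ldots,\Dyn_m$ such that every closed
formula over $\R$ denotes the same language for the $\Dyn_i$ as for the
$\Obs_i$.
\end{enumerate}
When they hold, the $\Dyn_i$ can be computed, and every closed formula
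denotes a regular language that can be computed.
\end{theorem}

For a single formula without fixed points, regularity already follows
from the closure properties used in~\cite{BM14}. The point of the
theorems is that one finite object serves for all formulas.

\begin{remark}
For model checking a prefix-closed regular system $L$, with knowledge
relative to $L$, it is enough that perfect recall and the chain
condition hold on $L$. Indeed, they then hold on $A^*$ after setting
$\Obs_i(w)=\#w$ for $w\notin L$, where $\#$ is a new letter.
\end{remark}

\section{The clock of an observer}\label{sec:clock}

\subsection{Ticks and dates}

A word $ua$ is a \emph{tick} of an observer if $ua\not\sim u$. The
\emph{date} $\tau(w)$ is the number of prefixes of $w$ that are ticks.

\begin{lemma}\label{lem:date}
Assume perfect recall. If $w\sim w'$, $u\le w$ and $u'\le w'$, then
$u\sim u'$ if and only if $\tau(u)=\tau(u')$. In particular,
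$\tau(w)=\tau(w')$.
\end{lemma}
\begin{proof}
By perfect recall, the set $P(w)=\{\Obs(u)\mid u\le w\}$ depends only
on $\Obs(w)$. Suppose that $P(xa)=P(x)$, and let $v$ and $v'$ be the
shortest prefixes of $xa$ equivalent to $x$ and to $xa$ respectively.
Then $P(v)=P(v')$, so minimality gives $v\le v'$ and $v'\le v$. Hence
$x\sim xa$. Every tick therefore adds an element to $P$, and
$\tau(w)=|P(w)|-1$ depends only on $\Obs(w)$.

Conversely, let $\tau(u)=\tau(u')$, and take $u''\le w'$ with
$u''\sim u$. The prefixes $u'$ and $u''$ of $w'$ have the same date, so
no tick separates them and $u'\sim u''$.\qed
\end{proof}

The set of words on which two rational functions agree is not regular
in general. Here, perfect recall forces regularity.

\begin{proposition}\label{prop:clock}
The ticks of an observer with perfect recall form a regular language,
which can be computed. It is decidable whether an observer has perfect
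recall.
\end{proposition}
\begin{proof}
We first build a regular language $T$ from an arbitrary observer. The
relation $\sim$ is rational, so its pairs are the images of a regular
language under two morphisms. Running transducers in parallel on this
language gives a finite automaton, with language $Y$, and morphisms
$f,f_0,f_1,f_2$ such that
\begin{multline*}
\{(f(y),f_0(y),f_1(y),f_2(y)) \mid y\in Y\}\\
=\{(ua,\Obs(ua),\Obs(u),\Obs(v)) \mid a,b\in A,\ ua\sim vb\}.
\end{multline*}
Let $N$ be the number of states times the maximal length of the image
of a letter. Let $Y_N$ be the set of $y\in Y$ such that $f_0(y)=f_1(y)$
and, for all $y'\le y$, the lengths of $f_0(y')$ and $f_1(y')$ differ
by at most $N$. It is regular, since an automaton can store the part of
one image that is ahead of the other. Put
\[
T=A^+\setminus\big(\Obs^{-1}(\Obs(\eps))\cup f(Y_N)\big).
\]

Assume perfect recall. We claim that $T$ is the set of ticks. No word
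of $f(Y_N)$ is a tick, and the words equivalent to $\eps$ are those of
date $0$. It remains to show that a word $ua$ of positive date which is
not a tick belongs to $f(Y_N)$.

Note that for every $y\in Y$, two of the words $f_0(y),f_1(y),f_2(y)$
are equal. This is clear if one of the two equivalent words encoded by
$y$ is not a tick, and follows from Lemma~\ref{lem:date} if both are.
Now let $vb$ be the longest prefix of $ua$ that is a tick, and let $y$
encode the pair $(ua,vb)$. Then $f_0(y)=f_1(y)\neq f_2(y)$. Write
$y=y_1y_2y_3$, where $y_2$ labels a cycle of a fixed accepting path. By
Lemma~\ref{lem:basic}(2), $f_2$ differs from both $f_0$ and $f_1$ on
$y_1y_2^ny_3$ for all large $n$. So $f_0$ and $f_1$ agree on these
words, whence $|f_0(y_2)|=|f_1(y_2)|$. Every prefix of the path is a
concatenation of such cycles and of fewer transitions than there are
states. Thus $y\in Y_N$, which proves the claim.

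We turn to the decision procedure. If $w$ has a prefix in $T$, let
$w^-$ be the longest such prefix with its last letter removed, and put
$\Obs^-(w)=\Obs(w^-)$. Otherwise put $\Obs^-(w)=\#$, a new letter. The
function $\Obs^-$ is rational. Consider the conditions:
\begin{itemize}
\item[(i)] $ua\sim u$ whenever $ua\notin T$;
\item[(ii)] $\Obs^-(w)=\Obs^-(w')$ whenever $w\sim w'$.
\end{itemize}
Each states that some rational relation is a function, so both are
decidable. They hold under perfect recall, by the claim and
Lemma~\ref{lem:date}. Conversely, they imply perfect recall by
induction on $|w|$. Let $u\le w$ and $w\sim w'$. If $u\sim w$, take
$u'=w'$. Otherwise $u\le w^-$ by~(i), and $w^-\sim w'^-$ by~(ii).\qed
\end{proof}

\subsection{Alignment of successive observations}

From now until the end of Section~\ref{sec:game}, we fix a chain
$\Obs_1,\ldots,\Obs_m$ with perfect recall and a set $\R$ as in
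Theorem~\ref{thm:finite}. Taking products, we assume that all the
bimachines use the same morphism $\eta:A^*\to M$ and the same output
alphabet $B$, and that $\eta$ recognizes the languages of $\R$. Let
$G\geq 1$ bound the length of the output of one letter.

For $p\in\mathbb{N}$, let $\ell_i(w,p)$ be the length of the part of
$\Obs_i(w)$ produced by the first $\min(p,|w|)$ letters of $w$. As a
function of $p$, it starts at $0$ and increases by steps between $0$
and $G$. For $0\le h\le|\Obs_i(w)|$, let $\cut_i(w,h)$ be the least $p$
with $\ell_i(w,p)\ge h$. Then
\begin{equation}\label{eq:cut}
\cut_i(w,h)\le|w| \quad\mbox{and}\quad
h\le\ell_i(w,\cut_i(w,h))\le h+G .
\end{equation}
The next lemma says that positions which are close in the present
observation were close in every earlier one, and also for every less
informed observer. The bound does not depend on how much time has
passed.

\begin{lemma}[Alignment]\label{lem:align}
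There is a nondecreasing function $\lambda:\mathbb{N}\to\mathbb{N}$
with the following property. Let $i\le j$ and $w\sim_iw'$, and let
$u\le w$ and $u'\le w'$ satisfy $u\sim_ju'$. Then for all
$p,p',r\in\mathbb{N}$,
\[
|\ell_i(w,p)-\ell_i(w',p')|\le r
\quad\Longrightarrow\quad
|\ell_j(u,p)-\ell_j(u',p')|\le\lambda(r).
\]
\end{lemma}
\begin{proof}
It is enough to find a bound for fixed $i$, $j$ and $r\ge G$, and we
may assume $p\le|w|$ and $p'\le|w'|$. An interleaving of $w$ and $w'$
goes through pairs of positions $(q,q')$. Call it \emph{tight} if
$|\ell_i(w,q)-\ell_i(w',q')|\le r$ at all these pairs.

Some tight interleaving goes through $(p,p')$. To go from $(0,0)$ to
$(p,p')$, and then to $(|w|,|w'|)$, advance in a word whose output is
not ahead, until one of the words reaches its target position. This
keeps the difference within $r$. Then advance in the other word: the
difference moves monotonically to its value at the target.

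Consider all tight interleavings of pairs $w\sim_iw'$, with a marked
prefix $u$ of $w$ and a marked prefix $u'$ of $w'$. They form a regular
language. Indeed, an automaton can guess and check the images under
$\eta$ of the unread parts of these four words. It then knows the
output of each letter, and can compare $\Obs_i(w)$ with $\Obs_i(w')$
using a buffer of length $r$.

For these pairs we have $w\sim_jw'$, so $w$ and $w'$ have the same
number of ticks of $\Obs_j$. By Proposition~\ref{prop:clock} the
automaton can detect these ticks, and by Lemma~\ref{lem:basic}(1) the
difference of the two tick counts is bounded along the interleavings.
The automaton can therefore test whether $u$ and $u'$ have the same
date for $\Obs_j$: it knows the difference when it meets the first
mark, and counts the missing ticks of the other word up to the second
mark. By Lemma~\ref{lem:date}, this is a test for $u\sim_ju'$.

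On the interleavings that pass the test, $|\Obs_j(u)|=|\Obs_j(u')|$. A
second application of Lemma~\ref{lem:basic}(1) bounds
$|\ell_j(u,q)-\ell_j(u',q')|$ along them, and in particular at
$(p,p')$.\qed
\end{proof}

\section{Finite abstraction}\label{sec:finite}

We shall compare two traces $xt$ and $x't$ in a bisimulation game. The
suffixes are copied, and the prefixes are matched by an
Ehrenfeucht--Fra\"iss\'e game with a fixed number of rounds. When a
trace is replaced by an equivalent one, the new trace has to be split
again. We split it according to a prefix of the observation, called an
anchor. (Splitting at a tick would not work: in Example~\ref{ex:sum},
equivalent traces trade any number of letters $c$ across a tick.)
Rounds are used up only when the anchor is new, so our first task is to
bound the number of anchors.

\subsection{Walks and anchors}

A \emph{walk of level $i$}, for $0\le i\le m$, is a sequence of words
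in which each step is an \emph{extension} from $w$ to $wa$, or a
\emph{$j$-jump} from $w$ to some $v\sim_jw$, for a specified $j$ with
$1\le j\le i$. Along a walk we maintain a position $p\le|w|$ in the
current word, called the \emph{cut}. An extension leaves it unchanged.
At a $j$-jump from $(w,p)$ to $v$, a number $h$ with
$0\le h\le|\Obs_j(w)|$ is chosen, and the new cut is $\cut_j(v,h)$. The
prefix of $\Obs_j(w)$ of length $h$ is the \emph{anchor} of the jump,
and $|h-\ell_j(w,p)|$ is its \emph{shift}. A \emph{rule} chooses $h$
from $j$, the initial cut and the walk up to $w$, without looking
at~$v$.

If some prefix of $w$ has $\Obs_j$-observation $o$, we put
$\ell_j^o(w,p)=\ell_j(u,p)$, where $u$ is the shortest such prefix. For
$j\ge i$, perfect recall ensures that once this is defined for a word
of a walk of level $i$, it is defined for all later words.

\begin{lemma}[Anchors]\label{lem:anchors}
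For $0\le i\le m$, there are a rule $\rho_i$ and constants
$K_i,N_i,\Delta_i$ such that the following holds on every walk of level
$i$, for every initial cut.
\begin{itemize}
\item[(R1)] All shifts are at most $K_i$, and a cut equal to $0$
remains equal to $0$.
\item[(R2)] If $i\ge1$, the $i$-jumps use at most $N_i$ distinct
anchors. At the beginning and after each $i$-jump, $\rho_{i-1}$ is
started afresh and followed until the next $i$-jump.
\item[(R3)] If $j>i$ and $o$ is the $\Obs_j$-observation of a prefix of
the initial word, then $\ell_j^o(w,p)$ stays within $\Delta_i$ of its
initial value, where $(w,p)$ is the current word with its cut.
\end{itemize}
\end{lemma}

\begin{proof}
For $i=0$ there are no jumps, and all constants are $0$. Let $i\ge1$.
We omit the index $i$ from $\Obs$, $\sim$, $\ell$ and $\cut$, and set
\[
\Lambda=\lambda(G),\quad Z=G+\Lambda+\Delta_{i-1},\quad
S=Z+\Lambda+1,\quad W=\lambda(2Z+2\Lambda)+G .
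\]
The rule tries to keep the cut at a fixed place of an old observation.
When a long hidden factor is revealed near that place, it takes the
current observation as its new reference and moves the cut backwards.

\smallskip\noindent\emph{The rule.}
Between $i$-jumps, we proceed as stated in (R2). Let the $k$-th
$i$-jump lead from $(w_k,p_k)$ to $(v_k,q_k)$, with an anchor of length
$h_k$, and put $o_k=\Obs(w_k)$. Some $i$-jumps \emph{open an epoch},
which lasts until the next one is opened. If jump $e$ opens an epoch,
we put
\[
\delta_e(w,p)=\ell^{o_e}(w,p)-h_e .
\]
Whenever these numbers are defined, Lemma~\ref{lem:align} gives
\begin{equation}\label{eq:transfer}
w\sim w',\ \ |\ell(w,p)-\ell(w',p')|\le G
\ \Longrightarrow\ |\delta_e(w,p)-\delta_e(w',p')|\le\Lambda .
\end{equation}
Suppose that the epoch opened by $e$ is current just before jump $k$.
Define the interval
\[
I_k=\{p\le|w_k| \ :\ |\delta_e(w_k,p)|\le Z\},
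\]
and let $z_k$ be the least $p$ with $\delta_e(w_k,p)\ge0$.
By~\eqref{eq:cut}, $\delta_e(w_k,z_k)\le G$ and $z_k\in I_k$. The
\emph{width} of $I_k$ is $\ell(w_k,\max I_k)-\ell(w_k,\min I_k)$. The
rule applies the first possible case:
\begin{itemize}
\item[(a)] if $\ell(w_k,p_k)\le S$, then $h_k=0$;
\item[(b)] if an epoch is current and $I_k$ has width at most $W$, then
$h_k=\ell(w_k,z_k)$;
\item[(c)] otherwise $h_k=\ell(w_k,p_k)-S$, and jump $k$ opens an
epoch.
\end{itemize}
A cut equal to $0$ remains so, and all $i$-jumps after one of type~(a)
have type~(a). A jump $k$ of type (b) or (c), in the epoch opened by
$e\le k$, satisfies
\begin{equation}\label{eq:inv}
|\delta_e(v_k,q_k)|\le G+\Lambda .
\end{equation}
For type (b), apply~\eqref{eq:transfer} to $(w_k,z_k)$ and $(v_k,q_k)$.
For type (c), we have $e=k$ and $\ell(v_k,q_k)$ is within $G$ of $h_k$,
while $\ell^{o_k}(v_k,q_k)$ is within $\lambda(0)$ of $\ell(v_k,q_k)$
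by Lemma~\ref{lem:align} with $w=w'=u=v_k$. From~\eqref{eq:inv} and
(R3) at level $i-1$, we get $p_{k+1}\in I_{k+1}$. So a jump of type~(b)
has shift at most $W$, and (R1) holds with $K_i=\max(K_{i-1},S,W)$.

\smallskip\noindent\emph{Number of epochs.}
It suffices to consider a finite walk, with last word $y$. Let $y_k$ be
the shortest prefix of $y$ with observation $o_k$. Perfect recall gives
$y_1\le y_2\le\cdots$. The \emph{copy} of a position $p$ of $w_k$ is
the position $\cut(y_k,\ell(w_k,p))$ of $y_k$.

Let $1=e_1<\cdots<e_n$ be the jumps that open epochs, if there are any.
Each set
\[
J_s=\{p\in\mathbb{N} \ :\ \delta_{e_s}(y,p)\le Z+\Lambda\}
\]
is an initial segment of $\mathbb{N}$. Let $k=e_s$, and let $\hat p$ be
the copy of $p_k$. By~(c), $\delta_{e_s}(y,\hat p)\ge S$, so all
elements of $J_s$ are smaller than $\hat p$. For $s=1$ this gives
$J_1\subseteq[0,|y_1|]$. For $s\ge2$, \eqref{eq:transfer} shows that
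the copy $p$ of any position of $I_k$ satisfies
\begin{equation}\label{eq:copy}
|\delta_{e_{s-1}}(y,p)|\le Z+\Lambda ,
\end{equation}
and so lies in $J_{s-1}$. This applies to $\hat p$, whence
$J_s\subseteq J_{s-1}$. Thus all the $J_s$ are contained in
$[0,|y_1|]$. This is the purpose of moving the cut backwards.

Now let $s\ge2$, and let $p\le p'$ be the copies of the ends of
$I_{e_s}$. They lie in $J_{s-1}$, hence in $[0,|y_1|]$. Since $I_{e_s}$
has width greater than $W$,
\[
\ell(y_{e_s},p')-\ell(y_{e_s},p)>W-G=\lambda(2Z+2\Lambda).
\]
By~\eqref{eq:copy}, the same difference computed in $y_{e_{s-1}}$ is at
most $2Z+2\Lambda$. Lemma~\ref{lem:align}, with $w=w'=y_{e_{s-1}}$ and
$u=u'=y_{e_r}$, then gives
\[
\ell(y_{e_r},p')-\ell(y_{e_r},p)\le\lambda(2Z+2\Lambda)
\qquad\mbox{for all } r<s .
\]
So the restrictions of the functions $\ell(y_{e_s},\cdot)$ to
$[0,|y_1|]$ are pairwise distinct. But if $y_{e_s}=y_1t$, this
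restriction depends only on $\eta(t)$. Hence $n\le|M|$.

\smallskip\noindent\emph{Number of anchors.}
Jumps of type (a) use the anchor $\eps$, and there are at most $|M|$
jumps of type (c). Fix an epoch, opened by $e$. Let
$z=\cut(y_e,h_e)$, so that $0\le\delta_e(y,z)\le G$, and let $x$ be the
prefix of $y$ of length $z$. For a jump $k$ of type~(b) in this epoch,
put $p=\cut(w_k,\ell(y_k,z))$. By~\eqref{eq:transfer}, $p\in I_k$. As
$I_k$ also contains $z_k$ and has width at most $W$, we get
\[
|h_k-\ell(y_k,z)|\le W+G .
\]
The prefix of $o_k$ of length $\ell(y_k,z)$ is $\Obs^s(x)$ for some
$s\in M$. The anchor is therefore obtained from one of at most $|M|$
fixed words by adding or deleting at most $W+G$ letters at the end.
This leaves a bounded number of anchors in each epoch, and proves (R2).

\smallskip\noindent\emph{Drift.}
Let $j$ and $o$ be as in (R3), and put
$\Lambda'=\lambda(K_i+2G+\Lambda)$. On a part of the walk without
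$i$-jumps, $\ell_j^o$ stays within $\Delta_{i-1}$ of its value after
the last $i$-jump, or of its initial value if there was none. By
Lemma~\ref{lem:align}, one $i$-jump changes it by at most $\Lambda'$.

These errors do not accumulate within an epoch. Let $k$ be a jump of
type~(b) in the epoch opened by $e$, and let $u$ be the shortest prefix
of $v_k$ with $u\sim v_e$. By perfect recall of $\Obs_j$, some prefix
of $u$ has $\Obs_j$-observation $o$, so
$\ell_j^o(v_k,q_k)=\ell_j^o(u,q_k)$. By~\eqref{eq:inv}
and~\eqref{eq:cut}, $|\ell(u,q_k)-\ell(v_e,q_e)|\le2G+\Lambda$.
Lemma~\ref{lem:align} then shows that $\ell_j^o(v_k,q_k)$ is within
$\Lambda'$ of $\ell_j^o(v_e,q_e)$. Finally, $\ell_j^o$ is constantly
$0$ after a jump of type~(a). Hence (R3) holds with
$\Delta_i=(|M|+1)(\Delta_{i-1}+2\Lambda')$.\qed
\end{proof}

\subsection{The bisimulation game}\label{sec:game}

The game is played on pairs of words. In each move, Spoiler either
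appends one letter to both words, or performs a $j$-jump on one of
them. In the second case, Duplicator answers with a $j$-jump on the
other. Duplicator wins if the two words always have the same image
under $\eta$.

Let $K=\max(K_m,G)$. We consider the relational structure whose
universe is the disjoint union of $A^*$ and $B^*$, with equality and
the following finitely many relations, for $s\in M$, $1\le j\le m$ and
$\alpha,\beta\in B^*$ of length at most $K$:
\begin{itemize}
\item the set $\eta^{-1}(s)$;
\item the set of pairs $(x,c)\in A^*\times B^*$ such that
$\Obs_j^s(x)\,\alpha=c\,\beta$;
\item the set of pairs $(x,c)\in A^*\times B^*$ such that
$\cut_j(xt,|c|)=|x|$ when $\eta(t)=s$. (This does not depend on the
choice of $t$.)
\end{itemize}
As usual, two tuples are related by $\equiv_0$ if they satisfy the same
atomic formulas. They are related by $\equiv_{n+1}$ if any extension of
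either tuple by one element can be matched by an extension of the
other, so that the results are related by $\equiv_n$. The equivalence
$\equiv_{n+1}$ refines $\equiv_n$, each $\equiv_n$ passes to subtuples,
and it has finitely many classes on tuples of a given
length~\cite{EF95}. We shall not need to compute these classes.

\begin{lemma}\label{lem:game}
For $0\le i\le m$, there is a number $n_i$ with the following property.
Let $n\geq 0$ and $(\bar b,x_0)\equiv_{n+n_i}(\bar b',x_0')$, with
$x_0,x_0',t_0\in A^*$. Suppose that the game starts from
$(x_0t_0,x_0't_0)$ and that Spoiler uses only $j$-jumps with $j\le i$.
Then Duplicator can ensure that every position has the form
$(xt,x't)$, where $(\bar b,x)\equiv_n(\bar b',x')$ and $|x|$ is the cut
given by $\rho_i$ on the walk of left words, with initial cut $|x_0|$.
\end{lemma}
\begin{proof}
Take $n_0=0$. For $i\ge1$, put
\[
n_i=(N_i+1)(n_{i-1}+2),\qquad \theta(r)=n+(N_i+1-r)(n_{i-1}+2).
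\]
Duplicator keeps the list $\bar c$ of the distinct anchors of the
$i$-jumps of the left walk, together with a list $\bar c'$ of partners.
Their common length $r$ is at most $N_i$ by (R2). She maintains
\begin{equation}\label{eq:store}
(\bar b,\bar c)\equiv_{\theta(r)}(\bar b',\bar c').
\end{equation}
Moreover, at the beginning and after each $i$-jump, she ensures that
the position $(xt,x't)$ satisfies
$(\bar b,\bar c,x)\equiv_{\theta(r)-1}(\bar b',\bar c',x')$. Both
conditions hold initially, since $\theta(0)=n+n_i$. Until the next
$i$-jump she uses the induction hypothesis with parameters
$(\bar b,\bar c)$, in accordance with (R2). This maintains
\[
(\bar b,\bar c,x)\equiv_{\theta(r+1)+1}(\bar b',\bar c',x'),
\]
which implies the required equivalence because $\theta(r+1)\ge n$.

Suppose that Spoiler now plays an $i$-jump, on either side. Let $c$ be
the anchor that $\rho_i$ prescribes on the left. Recall that it does
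not depend on the target of the jump. Choose $c'$ with
\[
(\bar b,\bar c,x,c)\equiv_{\theta(r+1)}(\bar b',\bar c',x',c').
\]
If $c$ is new, append $c$ and $c'$ to the lists and increase $r$; then
\eqref{eq:store} holds. If $c$ already occurs in $\bar c$, then $c'$ is
its old partner, since equality is preserved. In that case the lists
are unchanged, and \eqref{eq:store} still holds with the same~$r$.

Since $\eta(x)=\eta(x')$, equation~\eqref{eq:split} holds for $xt$ and
$x't$ with the same word $g$. The shift is at most $K$, so
$\Obs_i^{\eta(t)}(x)\alpha=c\beta$ for some $\alpha\le g$ and $\beta$,
both of length at most $K$. The same relation holds for $(x',c')$.
Hence, for a common word $g'$,
\[
\Obs_i(xt)=c\,g' \quad\mbox{and}\quad \Obs_i(x't)=c'g' .
\]
Assume that Spoiler jumps on the left, to $v$. Write $v=yz$ with
$|y|=\cut_i(v,|c|)$. By~\eqref{eq:cut}, $\Obs_i^{\eta(z)}(y)=c\beta'$
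with $|\beta'|\le G$. Using~\eqref{eq:store}, choose $y'$ with
\[
(\bar b,\bar c,y)\equiv_{\theta(r)-1}(\bar b',\bar c',y').
\]
Then $\eta(y')=\eta(y)$, $\Obs_i^{\eta(z)}(y')=c'\beta'$ and
$|y'|=\cut_i(y'z,|c'|)$. By~\eqref{eq:split}, $\Obs_i(y'z)=c'g'$. So
$y'z$ is a legal answer, and it restores the invariants. If Spoiler
jumps on the right, Duplicator splits his word at $\cut_i(\cdot,|c'|)$
and argues symmetrically. The third family of relations guarantees that
her answer is split at $\cut_i(\cdot,|c|)$, as $\rho_i$ requires.\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:finite}.}
Let $\Pi_0$ be the partition of $A^*$ generated by $\R$. Let
$\Pi_{k+1}$ be the partition generated by the sets $X$, $\nx{a}X$ and
$\Diamond_iX$, for $X\in\Pi_k$. These are computable finite partitions
into regular languages, each one refining the previous one. By
induction on $k$, two words from which Duplicator wins lie in the same
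block of $\Pi_k$.

Apply Lemma~\ref{lem:game} with $i=m$, $n=0$, $t_0=\eps$ and no
parameters. It shows that Duplicator wins from $(u,u')$ whenever
$u\equiv_{n_m}u'$. The size of $\Pi_k$ is therefore bounded by the
number of classes of $\equiv_{n_m}$, and $\Pi_{k+1}=\Pi_k$ for some
$k$. The unions of blocks of this partition form the required
algebra.\qed

\subsection{From Orwellian to dynamic observers}

\noindent\emph{Proof of Theorem~\ref{thm:dynamic}.}
Assume~1, and let $\Pi$ be the set of atoms of the algebra of
Theorem~\ref{thm:finite}. By closure under $\nx{a}$, the block of $u$
and the letter $a$ determine the block of $ua$. So $\Pi$ is the state
set of a deterministic automaton. Put
\[
\kappa_i(u)=\{X\in\Pi \mid u\in\Diamond_iX\}.
\]
This set contains the block of $u$. It is determined by that block, and
also by $\Obs_i(u)$. Let $\Dyn_i$ be the dynamic observer that, on
reading $a$ after $u$, outputs the letter $\kappa_i(ua)$ if it differs
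from $\kappa_i(u)$, and $\eps$ otherwise. Then
\[
u\sim_iv \ \Longrightarrow\ \Dyn_i(u)=\Dyn_i(v)
\ \Longrightarrow\ \kappa_i(u)=\kappa_i(v),
\]
where the first implication follows from Lemma~\ref{lem:date}. If
$v\in X\in\Pi$ and $\kappa_i(u)=\kappa_i(v)$, then $X\in\kappa_i(u)$.
Thus $\Dyn_i^{-1}(\Dyn_i(X))=\Diamond_iX$ for every block $X$, and
hence for every element of the algebra. Furthermore, $\kappa_{i+1}(u)$
is the value of $\kappa_{i+1}$ on any block of $\kappa_i(u)$. So
$\Dyn_i(u)$ determines $\Dyn_{i+1}(u)$, and the $\Dyn_i$ form a chain.

We now argue by induction on formulas, with free variables valued in
the algebra. The two interpretations coincide, belong to the algebra,
and can be computed. For $\mu X.\psi$, the iteration from $\emptyset$
is the same in both interpretations and stays in a finite algebra, so
it reaches the least fixed point in finitely many steps. This proves~2
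and the last statement.

Assume~2. Let $u\le w$ and $w\sim_iw'$, and take $\R=\{\{u\},\{w\}\}$.
From $w'\in\Diamond_i\{w\}$ we get $\Dyn_i(w')=\Dyn_i(w)$. So some
$u'\le w'$ has $\Dyn_i(u')=\Dyn_i(u)$. Then $u'\in\Diamond_i\{u\}$,
that is, $u'\sim_iu$. If $i<m$, we also have
$\Dyn_{i+1}(w')=\Dyn_{i+1}(w)$, whence $w'\sim_{i+1}w$. This proves~1.

Finally, condition~1 is decidable by Proposition~\ref{prop:clock}, and
because ${\sim_i}\subseteq{\sim_{i+1}}$ means that
$\Obs_{i+1}\circ\Obs_i^{-1}$ is a function.\qed

\section{Attacks and supervision}\label{sec:appl}

In this section, $L$ is a nonempty prefix-closed regular language and
$\Obs$ is an observer with perfect recall. The agent controls a set
$A_c\subseteq A$ of actions, which we assume to be \emph{observed}:
$u\sim v$ implies $\pi_{A_c}(u)=\pi_{A_c}(v)$. For $\Obs_{SD}$, any
subset of $V\cup D$ qualifies.

A \emph{strategy} $\sigma$ maps observations to subsets of $A_c$. The
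language $L/\sigma$ consists of the words $w\in L$ such that
$a\in\sigma(\Obs(u))$ for all $ua\le w$ with $a\in A_c$. The strategy
is \emph{finite-state} if a finite automaton computes $\sigma(\Obs(u))$
from~$u$.

\begin{lemma}\label{lem:normal}
If $w\in L/\sigma$, $w'\in L$ and $w\sim w'$, then $w'\in L/\sigma$.
\end{lemma}
\begin{proof}
Let $u'a\le w'$ with $a\in A_c$. This prefix is a tick. Let $ub\le w$
be the tick with the same date. By Lemma~\ref{lem:date}, $u\sim u'$ and
$ub\sim u'a$. Comparing projections gives $b=a$, so
$a\in\sigma(\Obs(u))=\sigma(\Obs(u'))$.\qed
\end{proof}

\subsection{Adaptive attacks}

A strategy \emph{forces disclosure in $n$ rounds} if every maximal
trace of $L/\sigma$, finite or infinite, has a prefix in $\Disc$ of
date at most $n$.

\begin{proposition}\label{prop:attack}
For an observer with perfect recall, observed controllable actions and
a regular secret, it is decidable whether there are a number $n$ and a
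strategy that forces disclosure in $n$ rounds. If so, a finite-state
strategy with the least possible $n$ can be computed.
\end{proposition}
\begin{proof}
Let $T$ be the regular language of ticks. The words from which the
system can run forever without a tick form the language
$\mathit{Div}=\nu Y.\bigvee_{a}\nx{a}(L\wedge\neg T\wedge Y)$. Such a
continuation contains no controllable action. For
$A\setminus A_c\subseteq\gamma\subseteq A$, put
\[
\Phi_\gamma(X)=\Box\Big(\neg L\vee\Big(\neg\mathit{Div}\wedge
\bigvee_{a\in\gamma}\nx{a}L\wedge
\bigwedge_{a\in\gamma}\nx{a}(\neg L\vee\neg T\vee X)\Big)\Big),
\]
and let $\Win_0=\Disc$ and
$\Win_{n+1}=\Disc\cup\bigcup_\gamma\Phi_\gamma(\Win_n)$.

By Lemma~\ref{lem:date}, the observation classes of $L$ form a tree. By
Lemma~\ref{lem:normal}, when a strategy reaches a class, all the traces
of that class are possible. So the attacker plays the following game on
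the tree. In a class outside $\Disc$, he chooses the set $\gamma$ of
enabled actions. He loses if some trace of the class is then blocked or
belongs to $\mathit{Div}$. Otherwise, the opponent extends any trace of
the class to an enabled tick in $L$. By induction, $L\cap\Win_n$ is the
union of the classes from which the attacker reaches $\Disc$ within $n$
steps.

The increasing sequence $\Win_n$ lies in the finite algebra generated
by $L$, $T$ and the secret. We can therefore compute all its terms and
test whether one contains $\eps$. After $u$, the strategy enables the
first $\gamma$, in a fixed order, such that $u\in\Phi_\gamma(\Win_n)$
with $n$ minimal. This choice is regular and depends only on
$\Obs(u)$.\qed
\end{proof}

\subsection{Non-blocking supervision}

Given regular languages $\mathit{Bad}$ and $F$, call a strategy
\emph{valid} if $L/\sigma$ avoids $\mathit{Bad}$ and each word of
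$L/\sigma$ is a prefix of a word of $F\cap(L/\sigma)$.

This covers the enforcement of opacity against finitely many attackers
who know the strategy and see at least what the supervisor sees. Their
observers need not be comparable with each other, nor have perfect
recall. Indeed, by Lemma~\ref{lem:normal}, supervision keeps or removes
each of their observation classes as a whole. It is then enough to take
for $\mathit{Bad}$ the words that disclose, in $L$, one of the regular
secrets.

\begin{proposition}\label{prop:control}
For an observer with perfect recall and observed controllable actions,
it is decidable whether a valid strategy exists. If so, one can compute
a valid finite-state strategy $\sigma^*$ such that
$L/\sigma\subseteq L/\sigma^*$ for every valid $\sigma$.
\end{proposition}
\begin{proof}
Put $E_a(X)=\Box\nx{a}(\neg L\vee X)$ for $a\in A_c$, and $E_a(X)=A^*$
otherwise. By Theorem~\ref{thm:dynamic}, we can compute the regular
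language
\begin{multline*}
\Win=\nu X.\Big[L\wedge\neg\mathit{Bad}\wedge
\bigwedge_{a\notin A_c}\nx{a}(\neg L\vee X)\\
\wedge\ \mu Y.\Big(F\vee\bigvee_{a\in A}
\big(E_a(X)\wedge\nx{a}(L\wedge Y)\big)\Big)\Big].
\end{multline*}
Let $\sigma^*(\Obs(u))=\{a\in A_c \mid u\in E_a(\Win)\}$. If
$\eps\in\Win$, then $L/\sigma^*\subseteq\Win$ by induction on words,
and the inner fixed point provides an enabled path to $F$. So
$\sigma^*$ is valid.

Conversely, let $\sigma$ be valid. By Lemma~\ref{lem:normal},
$ua\in L/\sigma$ implies $u\in E_a(L/\sigma)$. Hence $L/\sigma$ is
contained in its image under the operator that defines $\Win$. It
follows that $\eps\in L/\sigma\subseteq\Win$, and that
$L/\sigma\subseteq L/\sigma^*$ by monotonicity of $E_a$.\qed
\end{proof}

\section{Limits of the abstraction}\label{sec:limits}

None of the restrictions of Theorem~\ref{thm:finite} can simply be
removed, since finiteness of the algebra would make model checking
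decidable.

\begin{proposition}\label{prop:undec}
It is undecidable whether a given word satisfies a given closed
formula, in each of the following cases:
\begin{enumerate}
\item for the observer of \cite[Example~2]{BM14}, which lacks perfect
recall;
\item for the two incomparable projections $\pi_{\{a\}}$ and
$\pi_{\{b\}}$;
\item for a fixed observer $\Obs_{SD}$, if the past operators
$X\mapsto Xd$, $d\in A$, are allowed.
\end{enumerate}
For this last observer, it is also undecidable whether a supervisor who
sees every action can make a regular secret opaque in the supervised
system.
\end{proposition}
\begin{proof}
A finite list of positive fractions defines a partial map $g$ on
positive integers: $g(n)$ is the product of $n$ by the first fraction
for which this product is an integer. It is undecidable whether the
iteration of $g$ from a given $n$ goes on forever~\cite{Conway87}. Let
$P$ be the product of the denominators. The fraction used for $n$, if
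any, depends only on the number $r\in\{1,\ldots,P\}$ congruent to $n$
modulo $P$. Call it $f_r$, and put
\[
\Step=\bigcup_r\,(a^Pb^{Pf_r})^*a^rb^{rf_r},\qquad \Copy=(ba)^+ .
\]
The pairs $(|w|_a,|w|_b)$ for $w\in\Step$ form the graph of $g$.

In case~1, the observer applies $\pi_{\{b\}}$ to words ending with $a$,
and $\pi_{\{a\}}$ to words ending with $b$. In case~3, we take
$V=\emptyset$, $C=\{a,b,c,h\}$ and $D=\{d_1,d_2\}$, with
$C(d_1)=\{a\}$ and $C(d_2)=\{b\}$. The respective formulas are
\begin{align*}
&\nu X.\,\Diamond\big(\Step\wedge\nx{a}\Diamond(\Copy\wedge\nx{b}X)\big),\\
&\nu X.\,\Diamond_1\big(\Step\wedge\Diamond_2(\Copy\wedge X)\big),\\
&\nu X.\,\nx{d_1}\Diamond\Big(\big(\Step\wedge
\nx{d_2}\Diamond((\Copy\wedge X)\,d_2)\big)\,d_1\Big).
\end{align*}
In each of them, one unfolding leads from a word with $n$ letters $a$
to a word of $\Step$ with $n$ letters $a$, and then to $(ba)^{g(n)}$.
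So $a^nb$ satisfies the formula if and only if the iteration from $n$
goes on forever.

For the last statement, let $A_c=\{h\}$, let $L$ be the set of prefixes
of $(\Step\cup c\,\Copy)\,h\,\{d_1,d_2\}\cup\{b^nd_2\}$, and take the
secret
\[
\varphi=\Step\,h\,d_2\ \cup\ c\,\Copy\,h\,d_1\ \cup\ \{b^nd_2\}.
\]
A supervisor amounts to the set $U\subseteq\Step\cup c\,\Copy$ of words
after which $h$ is enabled. Opacity holds if and only if three
conditions are met: $c(ba)^n\in U$; for each $c(ba)^k\in U$, some
$w\in U\cap\Step$ has $|w|_a=k$; and for each $w\in U\cap\Step$, we have
$c(ba)^{|w|_b}\in U$. Such a set exists exactly when the iteration from
$n$ goes on forever.\qed
\end{proof}

Within the decidable case, a high cost is unavoidable. A similar
phenomenon is established for games in~\cite{BDS23}.

\begin{proposition}\label{prop:tower}
When the selective declassification policy is part of the input,
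emptiness of the language of a closed formula cannot be decided in
elementary time. The same holds for model checking.
\end{proposition}
\begin{proof}
Satisfiability of first-order sentences on finite binary words is not
elementary~\cite{Stockmeyer74}. Coding the word and the variables by
binary tracks reduces it, in elementary time, to the following
question. Given quantifiers $Q_1,\ldots,Q_n$ and an automaton over
$\{0,1\}^n$, is there a length $k$ such that
$Q_1y_1\in\{0,1\}^k\cdots Q_ny_n\in\{0,1\}^k$, the automaton accepts
$(y_1,\ldots,y_n)$?

Code a column $(e_1,\ldots,e_n)$ by $v\,c_{1,e_1}\cdots c_{n,e_n}$,
where $v$ is visible and $C(d_i)=\{c_{i,0},c_{i,1}\}$. Let $R_i$ be
the set of codes of tuples followed by $d_1\cdots d_i$. Two words of
$R_i$ are equivalent if and only if they have the same length and the
same first $i$ tracks. Let $\psi_n\subseteq R_n$ be the regular
language of accepted tuples. Put
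$\psi_{i-1}=\Diamond(R_{i-1}\wedge\nx{d_i}\psi_i)$ if $Q_i$ is
existential, and $\psi_{i-1}=\Box(\neg R_{i-1}\vee\nx{d_i}\psi_i)$
otherwise. The answer is positive if and only if $R_0\wedge\psi_0$ is
nonempty, that is, if and only if $\eps$ satisfies
$\mu X.\big((R_0\wedge\psi_0)\vee\bigvee_a\nx{a}X\big)$.\qed
\end{proof}

\section{Related works}\label{sec:relw}

Knowledge operators given by arbitrary rational relations are treated
by Bozzelli, Maubert and Pinchinat~\cite{BMP15}, with one powerset
construction for each level of nesting. The terms of~\cite{BM14} also
have a fixed depth. Bozianu, Dima and Enea~\cite{BDE13} allow fixed
points under a linear ordering condition on the agents, for synchronous
observation of states. Theorem~\ref{thm:dynamic} combines fixed points
and chains with asynchronous Orwellian observation.

The closest work is that of Berwanger, Doyen and
Soullard~\cite{BDS23}. They reduce games with imperfect information to
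finite games through a finite quotient that commutes with the
indistinguishability relation, and they construct such a quotient for
synchronous full-information protocols with one active player. The
partition $\Pi$ is a quotient of this kind. Our proof of its existence
assumes neither a communication structure nor a global clock. It also
covers the synchronous two-tape relations of~\cite{BD20}, since these
are kernels of rational functions (see~\cite{FL19}).

In~\cite{BD20,FL19}, the question is when a relation is \emph{equal} to
the kernel of a Mealy machine or of a sequential function. The first
problem is decidable and the second is not. Theorem~\ref{thm:dynamic}
asks only for the same knowledge properties on a given system, and so
applies to observers like that of Example~\ref{ex:sum}. The pumping
argument in Proposition~\ref{prop:clock} follows the bounded lag
technique for finite-valued transducers~\cite{SdS10}.

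Supervisory control for opacity under projections is studied
in~\cite{DDM10}, and for Orwellian projections in~\cite{Yeddes16}.
In~\cite{BBBCD07}, incomparable observers are shown to lead to
non-regular optimal controls. The reduction in
Proposition~\ref{prop:undec} uses the same alternation between two
views. Its last statement contrasts with~\cite{DDM10}, where the
problem is solved for supervisors that see more than the attacker.

\section{Conclusion}\label{sec:conc}

We have shown that a chain of total rational observers with perfect
recall has a finite abstraction on every regular system. Perfect recall
is decidable, and it is exactly the condition under which an Orwellian
observer can be replaced, for each regular system and set of secrets,
by a dynamic observer with the same future-time knowledge properties.
This makes model checking effective under any selective
declassification policy. The same is true of the synthesis of bounded
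attacks and of non-blocking supervisors, when controlled actions are
observed.

A supervisor who is better informed than the attacker changes what the
attacker can deduce about the past, and Proposition~\ref{prop:undec}
rules out a general algorithm in that case. Finding wide classes of
rational observers for which this problem is decidable remains to be
done. Probabilistic disclosure is another direction, since our
abstraction records which traces are possible but not how likely they
are.

\end{document}
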